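\documentclass[a4paper,11pt]{article}

\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\inner}[2]{\left\langle {#1}, {#2} \right\rangle}
\newcommand{\calh}{\mathcal H}
\newcommand{\calo}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The exact convergence exponent of a third-order dynamical system for convex optimization}
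\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the third-order system
$x'''+\frac{\nu_2}{t}x''+\frac{\nu_1}{t^2}x'+\nabla f(x+\xi_1tx'+\xi_2t^2x'')=0$
of Hai and Vuong. Its known $\calo(\frac1{t^3})$ estimates impose equalities on the parameters, under which the system collapses to one of lower order. For all $\nu_1,\nu_2\in\R$ and $\xi_1,\xi_2\geq0$, we determine the worst-case decay exponent of the objective values over continuously differentiable convex functions on $\R^d$, $d\geq4$. The exponent is read off the roots of a pencil of cubic polynomials. It equals $3$ on an explicit region with nonempty interior, so no collapse is needed. For coercive functions we obtain the rate $\calo(\frac1{t^3})$ under much weaker damping. The formula fails in infinite dimension: there an exponent equal to $3$ in every $\R^d$ can drop arbitrarily close to $1$, but never below $1$.
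\end{abstract}

\section{Introduction}
Throughout, $\calh$ is a real Hilbert space. We call $f:\calh\to\R$ \emph{admissible} if it is convex, continuously differentiable and attains its minimum $f_*$. In order to minimize such a function, Hai and Vuong \cite[Section 6]{HV} introduced the dynamical system
\begin{gather}\label{ode}
x'''(t)+\frac{\nu_2}{t}x''(t)+\frac{\nu_1}{t^2}x'(t)+\nabla f(\phi_x(t))=0,\qquad
\phi_x(t):=x(t)+\xi_1tx'(t)+\xi_2t^2x''(t).
\end{gather}
We allow any $\nu_1,\nu_2\in\R$ and $\xi_1,\xi_2\geq0$. A positive constant in front of the gradient has been absorbed into $f$. Two particular cases are understood.\\

{\bf Averaged gradient flow:} Suppose that
\begin{gather}\label{red1}
\xi_2>0,\qquad \nu_1=\frac{\xi_1+1}{\xi_2},\qquad \nu_2=\frac{\xi_1}{\xi_2}+2.
\end{gather}
Then $y=\phi_x$ solves the first-order equation $y'+\xi_2t^2\nabla f(y)=0$. The rate $f(x(t))-f_*=\calo(\frac1{t^3})$ is proved in \cite{HV} when $\xi_2<\frac19$ and $\xi_2+2\sqrt{\xi_2}<\xi_1<4\xi_2+\frac13$.\\

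{\bf Averaged inertial system:} Suppose that
\begin{gather}\label{red2}
\xi_2=0<\xi_1,\qquad \nu_1=\Big(1+\frac1{\xi_1}\Big)\Big(\nu_2-2-\frac1{\xi_1}\Big).
\end{gather}
Then $y=\phi_x$ solves a time rescaling of the equation $y''+\frac\alpha ty'+\nabla f(y)=0$ of Su, Boyd and Cand\`es \cite{SBC}. The same rate is proved in \cite{HV} when $\xi_1<\frac13$ and $\nu_2\geq6+\frac1{\xi_1}$. The choices $\xi_1=1$ and $\xi_1=\frac14$ in \eqref{red2} give the earlier systems (TOGES) and (TOGES-V) of Attouch, Chbani and Riahi \cite{ACR1,ACR2}.

\subsection{Motivation for general coefficients}
In both cases $x$ is an average of a trajectory of a lower-order system, as in the time scaling and averaging method of Attouch, Bo\c t and Nguyen \cite{ABN}. The parameters satisfying \eqref{red1} or \eqref{red2} form a set of measure zero. We know of no rate for \eqref{ode} outside this set, where the system is truly of third order. This leads to our question: {\bf how fast does $f(x(t))$ converge, in the worst case, for an arbitrary choice of the four parameters?}\\

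For the second-order equation of \cite{SBC} the answer is known. The exponent is $\min\{2,\frac{2\alpha}3\}$, on the line as well as in Hilbert spaces \cite{AAD,ACR0,SBC}. Morteza \cite{Mor} recently showed that for $\alpha<3$ a trajectory can escape to infinity along a ray of minimizers. For \eqref{ode}, the speed of such an escape turns out to be one of the quantities that decide the rate.

Our Lyapunov function starts from the frequency-domain method of Popov and Kalman \cite{Pop,Kal}, which has been applied to optimization in, for example, \cite{FRMP,Gan}. A special role of order three is familiar in that theory, since Kalman's conjecture for autonomous systems with a scalar nonlinearity holds up to this order \cite{Bar}. For the lower bounds we prescribe a trajectory and then construct the function, as in convex interpolation \cite{THG}. Rotating trajectories have been used in this way for constant-step methods on strongly convex functions \cite{PT,PS}. The usual Lyapunov estimates do not depend on the dimension, and Section \ref{sec-inf} shows that no such estimate can answer our question in $\R^d$.

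\subsection{Our contributions}
We associate with \eqref{ode} the numbers $a:=\nu_2-3$, $b:=\nu_1-\nu_2+2$ and the polynomials
\begin{gather*}
P(z):=z^3+az^2+bz,\qquad Q(z):=1+(\xi_1-\xi_2)z+\xi_2z^2.
\end{gather*}
Conditions \eqref{red1} and \eqref{red2} say that $Q$ divides $P$. Denote
\begin{gather*}
\Sigma(\lambda):=\max\{\re z:\ P(z)+\lambda Q(z)=0\},\qquad \sigma_*:=\sup_{\lambda\geq0}\Sigma(\lambda)\geq0.
\end{gather*}
We prove the following results.
\begin{itemize}
\item The exact worst-case exponent in $\R^d$, $d\geq4$ (Theorem \ref{thm-main}). If $Q$ is nonconstant and its roots are real and negative, the largest being $-k$, then the exponent is the positive part of
\begin{gather*}
\min\Big\{k,\ \ 3-2\sigma_*,\ \ 1+\tfrac23(a-k)\Big\},
\end{gather*}
where the last entry is present only when $\xi_2=0$. For every other $Q$ the exponent is zero.
\item Explicit necessary and sufficient conditions for the exponent $3$ (Corollary \ref{cor-three}). For $\xi_2>0$, the two equalities in \eqref{red1} are replaced by $a,b\geq0$ and $\sqrt{a(\xi_1-\xi_2)}+\sqrt{b\xi_2}\geq1$.
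\item The rate $\calo(\frac1{t^3})$ for coercive functions on any Hilbert space, for which $\sigma_*=0$ can be relaxed to $\sigma_*<\frac32$ (Theorem \ref{thm-coer}).
\item A sharp gap between finite and infinite dimension (Theorem \ref{thm-inf}). Parameters with exponent $3$ in every $\R^d$ have exponent at least $1$ in every Hilbert space, and the number $1$ cannot be improved.
\end{itemize}

Section \ref{sec-pre} fixes the notation and collects some lemmas. Section \ref{sec-up} proves the convergence rates. Its main tool is a correction of the Lyapunov function built from the recession cone of the solution set. Section \ref{sec-low} constructs slow trajectories and derives the exact exponent. Section \ref{sec-inf} treats infinite-dimensional spaces. Two technical proofs are given in the Appendix.

\section{Preliminaries}\label{sec-pre}
\subsection{The worst-case exponent}
\begin{defn}
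A \emph{trajectory} is a $C^3$ solution of \eqref{ode} on an interval $[t_0,\infty)$, $t_0>0$. The \emph{exponent} $\Gamma(\calh)$ is the supremum of all $\gamma>0$ such that
\begin{gather*}
f(x(t))-f_*=\calo(t^{-\gamma})\qquad\text{as }t\to\infty
\end{gather*}
for every admissible $f:\calh\to\R$ and every trajectory $x$. The implied constant may depend on $f$ and $x$. We put $\Gamma(\calh)=0$ if there is no such $\gamma$.
\end{defn}

Fixing $t_0$ would not change $\Gamma(\calh)$, because $x(ct)$ is a trajectory for $c^3f$. Composition with an orthogonal projection shows that $\Gamma(\calh)$ is nonincreasing in $\dim\calh$.

We work with the time $s=\log t$, keep the same letters for functions of $s$, and write $D=\frac{d}{ds}$. Since $t^2x''=D(D-1)x$ and $t^3x'''=D(D-1)(D-2)x$, system \eqref{ode} is equivalent to
\begin{gather}\label{ode-s}
P(D)x=-u,\qquad y:=Q(D)x=\phi_x,\qquad u:=e^{3s}\nabla f(y).
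\end{gather}
When proving rates, we translate so that $f(0)=f_*=0$. Convexity then gives
\begin{gather}\label{E}
0\leq E:=e^{3s}f(y)\leq\inner uy.
\end{gather}
We write $X:=(x,Dx,D^2x)$. The letter $C$ denotes positive constants independent of $s$.

\begin{asu}\label{asu}
The polynomial $Q$ is nonconstant and all its roots are real and negative. Equivalently, $\xi_1>0$ and $\xi_1\geq\xi_2+2\sqrt{\xi_2}$.
\end{asu}

Under this assumption, $-k$ denotes the largest root of $Q$. If $\xi_2=0$, then $k=1/\xi_1$ and we put $r:=a-k$. We define
\begin{gather}\label{gstar}
\gamma_*:=\begin{cases}
3-2\sigma_*&\text{if }\xi_2>0,\\
\min\{3-2\sigma_*,\ 1+\frac{2r}3\}&\text{if }\xi_2=0.
\end{cases}
\end{gather}

\begin{rem}\label{rem-inf}
Let Assumption \ref{asu} hold and let $\lambda\to\infty$. Then $\deg Q$ roots of $P+\lambda Q$ tend to the roots of $Q$. If $\xi_2>0$, the third root tends to $-\infty$, so $\Sigma(\lambda)\to-k$. If $\xi_2=0$, the sum of the other two roots tends to $-r$ and their product to $+\infty$, so $\Sigma(\lambda)\to\max\{-k,-\frac r2\}$. As $\Sigma$ is continuous, $\sigma_*$ is finite.
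\end{rem}

\subsection{Convex functions}
The first lemma is the averaging argument of \cite{ACR2,HV}.

\begin{lem}\label{lem-avg}
Suppose Assumption \ref{asu} and $0<\gamma<k$. If $f(y)=\calo(e^{-\gamma s})$, then $f(x)=\calo(e^{-\gamma s})$.
\end{lem}
\begin{proof}
If $v+Dv/k'=w$ with $k'\geq k$, then $Df(v)=k'\inner{\nabla f(v)}{w-v}\leq k'(f(w)-f(v))$. Hence $f(w)=\calo(e^{-\gamma s})$ implies $f(v)=\calo(e^{-\gamma s})$. Apply this to each linear factor of $Q$.
\end{proof}

\begin{lem}[{\cite[Theorem 21.1]{Roc}}]\label{lem-alt}
If two real convex functions on an open interval have a nonnegative pointwise maximum, then some convex combination of them is nonnegative.
\end{lem}

\begin{lem}[\cite{ALM}; see \cite{THG} for finite families]\label{lem-int}
Let $(y_i,g_i,F_i)_{i\in I}$ be a family in $\calh\times\calh\times\R$. Suppose that for some $c>0$
\begin{gather*}
F_j-F_i-\inner{g_i}{y_j-y_i}\geq c\|g_j-g_i\|^2\qquad\forall i,j\in I.
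\end{gather*}
Then there is a convex $f:\calh\to\R$ with Lipschitz continuous gradient such that $f(y_i)=F_i$ and $\nabla f(y_i)=g_i$ for all $i$.
\end{lem}

Finite dimension enters our rates only through the next lemma.

\begin{lem}\label{lem-cone}
Let $f$ be admissible with $f(0)=f_*=0$, and consider the closed convex cone $K:=\{v:\ f(\tau v)=0\ \ \forall\tau\geq0\}$.
\begin{enumerate}[label=(\roman*)]
\item $\inner{\nabla f(w)}{v}\leq0$ for all $w\in\calh$ and $v\in K$.
\item If $\dim\calh<\infty$ or $f$ is coercive, then for each $\delta>0$ there is $C_\delta$ such that
\begin{gather*}
\dist(w,K)\leq\delta\|w\|+C_\delta(1+f(w))\qquad\forall w\in\calh.
\end{gather*}
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\tau\to\infty$ in $0=f(\tau v)\geq f(w)+\inner{\nabla f(w)}{\tau v-w}$.

(ii) A coercive convex function satisfies $\|w\|\leq C(1+f(w))$. Let $\dim\calh<\infty$ and suppose that $\dist(w_n,K)>\delta\|w_n\|+n(1+f(w_n))$ for all $n$. Then $\|w_n\|\to\infty$ and $f(w_n)/\|w_n\|\to0$. Along a subsequence $w_n/\|w_n\|\to v$, where $\dist(v,K)\geq\delta$. But for fixed $\tau\geq0$ and large $n$ we have $f(\tau w_n/\|w_n\|)\leq\tau f(w_n)/\|w_n\|$. Hence $v\in K$, a contradiction.
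\end{proof}

\section{Convergence rates}\label{sec-up}
Assumption \ref{asu} is in force throughout this section.

\subsection{A Lyapunov function}
We first show that a Popov multiplier exists on every vertical line to the right of $\sigma_*$. The proof relies on $P$ being a cubic.

\begin{prop}\label{prop-popov}
Let $\sigma>\sigma_*$ and $0<m_0<2(\sigma-\sigma_*)$. Then there are $m\geq m_0$ and $\ve_0>0$ such that
\begin{gather}\label{popov}
\re\big[(m+i\omega)Q(z)\overline{P(z)}\big]\geq\ve_0(1+\omega^2+\omega^4)\qquad\forall z=\sigma+i\omega,\ \omega\in\R.
\end{gather}
\end{prop}
\begin{proof}
In the half-plane $\re z>\sigma_*$ the function $Q/P$ is holomorphic and omits $(-\infty,0]$. Hence its principal argument $\vartheta$ is harmonic there, lies in $(-\pi,\pi)$ and vanishes on the real axis. In the quadrant $\{\re z>\sigma_*,\ \im z>0\}$, the bounded harmonic function $\vartheta(z)+2\arg(z-\sigma_*)$ has nonnegative lower limits on both open sides. By Lindel\"of's maximum principle it is nonnegative. For $z=\sigma+i\omega$ with $\omega>0$, this gives
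\begin{gather}\label{lag}
\vartheta(z)+\arg(m_0+i\omega)\geq-\frac\pi2+2\arctan\frac{\sigma-\sigma_*}\omega-\arctan\frac{m_0}\omega>-\frac\pi2.
\end{gather}
Let $0,z_1,z_2$ be the roots of $P$ and let $-k_j$ be those of $Q$. Then
\begin{gather}\label{lead}
\vartheta(z)=\sum_j\arg(z+k_j)-\arg z-\big[\arg(z-z_1)+\arg(z-z_2)\big]<\frac\pi2,
\end{gather}
because the sum has at most two terms, $\arg(z+k)<\arg z$, and the bracket is positive.

Consider the following polynomials in $v=\omega^2$:
\begin{gather*}
p_1(v):=\re\big[Q(z)\overline{P(z)}\big],\qquad p_2(v):=\re\big[(m_0+i\omega)Q(z)\overline{P(z)}\big].
\end{gather*}
Both are positive at $v=0$. For $v>0$, \eqref{lead} gives $p_1>0$ when $\vartheta>0$, and \eqref{lag} gives $p_2>0$ when $\vartheta\leq0$. Moreover $\deg p_1\leq2$, while the leading term of $p_2$ is
\begin{gather}\label{leading}
\xi_2v^3\quad\text{if }\xi_2>0,\qquad\qquad\xi_1(r+2\sigma-m_0)v^2\quad\text{if }\xi_2=0.
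\end{gather}
The last coefficient is positive, since $\sigma_*\geq-\frac r2$ by Remark \ref{rem-inf}. Thus we can pick $0<\ve<\min\{p_1(0),p_2(0)\}$ with $\max\{p_1,p_2\}\geq\ve(1+v+v^2)$ on $[0,\infty)$.

Each function $[p_j(v)-\ve(1+v+v^2)]/v$ has the form $c_0/v+c_1+c_2v+c_3v^2$ with $c_0,c_3\geq0$, so it is convex on $(0,\infty)$. Lemma \ref{lem-alt} yields $\theta\in[0,1]$ such that
\begin{gather*}
(1-\theta)p_1+\theta p_2\geq\ve(1+v+v^2).
\end{gather*}
If $\theta=0$, we may replace it by a small positive number and $\ve$ by $\ve/2$, because $p_2$ is bounded below. Now take $m=m_0+(1-\theta)/\theta$.
\end{proof}

The next lemma is a form of the Kalman--Yakubovich--Popov lemma.

\begin{lem}\label{lem-kyp}
Let $\sigma>\sigma_*$ and $m$ satisfy \eqref{popov}, and put $\mu:=m-\sigma$. For every sufficiently small $\ve>0$ there are a real polynomial $N$ and a bounded quadratic form $S$ on $\calh^3$, with $\|X\|^2\leq CS(X)$, such that every $C^3$ curve $x$ satisfies
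\begin{gather}\label{kyp}
(D-2\sigma)S(X)=\inner{P(D)x}{(D+\mu)Q(D)x}-\|N(D)x\|^2-\ve\|X\|^2.
\end{gather}
If $\xi_2=0$, then $\mu<r+\sigma$, $\deg N=2$, and the square of the leading coefficient of $N$ equals $\xi_1(r+\sigma-\mu)-\ve$.
\end{lem}
\begin{proof}
The proof is in Section \ref{app-kyp}.
\end{proof}

Our Lyapunov function is $V:=E+S(X)$. Since $DE=3E+\inner u{Dy}$, equations \eqref{ode-s} and \eqref{kyp} give
\begin{gather}\label{dV}
(D-2\sigma)V=(3-2\sigma)E-\mu\inner uy-\|N(D)x\|^2-\ve\|X\|^2.
\end{gather}

\begin{prop}\label{prop-rough}
Let $\calh$ be any Hilbert space, let $f$ be admissible, and let $\sigma>\max\{2\sigma_*,1+\frac23\sigma_*\}$. Then every trajectory satisfies $f(\phi_x(t))-f_*=\calo(t^{2\sigma-3})$.
\end{prop}
\begin{proof}
The condition on $\sigma$ allows $m_0=\max\{\sigma,3-\sigma\}$ in Proposition \ref{prop-popov}. Then $\mu\geq\max\{0,3-2\sigma\}$, and \eqref{E} shows that \eqref{dV} is nonpositive. Hence $E\leq V=\calo(e^{2\sigma s})$.
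\end{proof}

The same estimate excludes blow-up. Thus, by Peano's theorem, in finite dimension all Cauchy data generate a trajectory.

\subsection{The rate in finite dimension}
When $\sigma$ is close to $\sigma_*$, the number $\mu$ may be smaller than $3-2\sigma$, and \eqref{dV} has no definite sign. We repair this by adding a term of lower order to $V$.

\begin{thm}\label{thm-up}
Let $f$ be admissible, and suppose that $\dim\calh<\infty$ or that $f$ is coercive. If $0<\gamma<\gamma_*$, then every trajectory satisfies
\begin{gather*}
f(\phi_x(t))-f_*=\calo(t^{-\gamma}).
\end{gather*}
If in addition $\gamma<k$, then $f(x(t))-f_*=\calo(t^{-\gamma})$.
\end{thm}
\begin{proof}
Put $\sigma:=\frac{3-\gamma}2$. The inequality $\gamma<\gamma_*$ means that $\sigma>\sigma_*$ and, when $\xi_2=0$, that $\gamma<r+\sigma$. Take any $m$ given by Proposition \ref{prop-popov}, and let $\mu=m-\sigma$. Choose $\gamma'>\max\{\gamma,\mu\}$, with $\gamma'<r+\sigma$ if $\xi_2=0$, and put $c:=\gamma'-\mu>0$. Apply Lemma \ref{lem-kyp}, with $\ve\leq\xi_1(r+\sigma-\gamma')$ if $\xi_2=0$.

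Let $\Pi_K$ be the projection onto the cone of Lemma \ref{lem-cone}, and let $\zeta:=y-\Pi_Ky$. Part (i) of that lemma gives $\inner uy\leq\inner u\zeta$. By \eqref{E},
\begin{gather*}
\gamma E-\mu\inner uy\leq-(\gamma'-\gamma)E+c\inner uy.
\end{gather*}
Therefore \eqref{dV} yields, for some $\ve_1>0$,
\begin{gather}\label{dV2}
(D-2\sigma)V\leq-\ve_1V-\|N(D)x\|^2+c\inner u\zeta.
\end{gather}

{\it Step 1: $\zeta$ is small.} Since $\sigma_*<\frac32$, Proposition \ref{prop-rough} applies with an abscissa smaller than $3$ and gives $e^{-3s}f(y)\to0$. Hence
\begin{gather*}
f(y)=\sqrt{e^{-3s}f(y)}\,\sqrt E=o(1)\sqrt V.
\end{gather*}
We also have $\|\zeta\|\leq\|y\|\leq C\|X\|\leq C\sqrt V$. By Lemma \ref{lem-cone}(ii) and Young's inequality, for each $\delta>0$ there is $C_\delta$ such that
\begin{gather}\label{small}
\|X\|\,\|\zeta\|\leq\delta V+C_\delta\qquad\text{for all large }s.
\end{gather}

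{\it Step 2: the correction.} We construct a locally Lipschitz function $J$ such that
\begin{gather}\label{J}
|J|\leq C\|X\|\,\|\zeta\|,\qquad c\inner u\zeta+DJ\leq\|N(D)x\|^2+C\|X\|\,\|\zeta\|\quad\text{a.e.}
\end{gather}
If $\xi_2>0$, then $u=-Dy/\xi_2+\calo(\|X\|)$ and $D\frac12\|\zeta\|^2=\inner{Dy}\zeta$. So we can take $J:=\frac c{2\xi_2}\|\zeta\|^2$.

Let $\xi_2=0$. Since $Dy=\xi_1D^2x+Dx$, we can write $N(D)x=n_0(Dy+\ell)$, where $\ell$ is a fixed linear combination of $x$ and $Dx$. The choice of $\ve$ gives $n_0^2\geq c/\xi_1$. Put
\begin{gather*}
w:=Dy+2\ell,\qquad J:=\frac c{\xi_1}\inner w\zeta.
\end{gather*}
Then $u=-Dw/\xi_1+\calo(\|X\|)$, so that
\begin{gather*}
c\inner u\zeta+DJ\leq\frac c{\xi_1}\inner w{D\zeta}+C\|X\|\,\|\zeta\|.
\end{gather*}
The operator $I-\Pi_K$ is firmly nonexpansive. Hence $\zeta$ is locally Lipschitz and $\|D\zeta\|^2\leq\inner{Dy}{D\zeta}$ almost everywhere. It follows that
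\begin{gather*}
\inner w{D\zeta}\leq2\inner{Dy+\ell}{D\zeta}-\|D\zeta\|^2\leq\|Dy+\ell\|^2,
\end{gather*}
which proves \eqref{J}.

{\it Step 3: conclusion.} By \eqref{dV2}--\eqref{J}, for almost all large $s$,
\begin{gather*}
(D-2\sigma)(V+J)\leq-\ve_1V+C\|X\|\,\|\zeta\|\leq C,\qquad V\leq2(V+J)+C.
\end{gather*}
As $\sigma>0$, integration gives $V=\calo(e^{2\sigma s})$, and so $f(y)=\calo(e^{-\gamma s})$. The last assertion follows from Lemma \ref{lem-avg}.
\end{proof}

\subsection{Fast rate for coercive functions}
\begin{thm}\label{thm-coer}
Let $\calh$ be any Hilbert space and let $f$ be admissible and coercive. Suppose that $k>3$, $\sigma_*<\frac32$ and, if $\xi_2=0$, that $r>3$. Then every trajectory is bounded and
\begin{gather*}
f(x(t))-f_*=\calo\Big(\frac1{t^3}\Big).
\end{gather*}
\end{thm}
\begin{proof}
Since $\gamma_*>0$, Theorem \ref{thm-up} gives $f(y)\to0$, so $y$ is bounded. The roots of $Q$ are negative, hence $D^jx$ is bounded for $0\leq j\leq\deg Q$. By Lemma \ref{lem-avg}, it remains to bound $E$.

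If $\xi_2>0$, then $Dy=-\xi_2u+\calo(1)$, and \eqref{E} gives
\begin{gather*}
DE+E\leq4\inner uy+\inner u{Dy}\leq C\|u\|-\xi_2\|u\|^2\leq C.
\end{gather*}
If $\xi_2=0$, then $D^2y+rDy=-\xi_1u+\calo(1)$. Fix $3<\mu<r$ and put $W:=\xi_1E+\frac12\|Dy+\mu y\|^2$. By \eqref{E}, for some $\ve>0$,
\begin{gather*}
DW\leq-(\mu-3)\xi_1E-(r-\mu)\|Dy\|^2+C(1+\|Dy\|)\leq-\ve W+C.
\end{gather*}
In both cases $E$ is bounded.
\end{proof}

\section{The exact exponent}\label{sec-low}
In this section we show that Theorem \ref{thm-up} is optimal for all parameters. We write $\Gamma:=\Gamma(\R^4)$ and identify $\R^4$ with $\CC\times\R\times\R$. For any smooth curve $x(s)$ we set
\begin{gather*}
y:=Q(D)x,\qquad g:=-e^{-3s}P(D)x.
\end{gather*}
By \eqref{ode-s}, $x$ is a trajectory for $f$ exactly when $\nabla f(y(s))=g(s)$. The notation $h\simeq ce^{\alpha s}$ means that $e^{-\alpha s}h\to c$ and $e^{-\alpha s}Dh\to c\alpha$ as $s\to\infty$.

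\subsection{Slow trajectories}
\begin{defn}\label{def-model}
Let $\gamma>0$. Let $(x_1,x_2)$ be a smooth curve in $\CC\times\R$ such that, for large $s$, $y_1\neq0$ and $g_1$ is a positive multiple of $y_1$. Suppose that for some constant $c\geq0$ the functions
\begin{gather*}
Y_1:=|y_1|-cy_2,\qquad Y_2:=y_2,\qquad G_1:=|g_1|,\qquad G_2:=g_2+c|g_1|
\end{gather*}
satisfy $Y_j\simeq c_je^{\alpha_js}$ and $G_j\simeq d_je^{-(\gamma+\alpha_j)s}$, with $c_1,d_1>0$. Put $\delta:=-\frac{c_2d_2}{c_1d_1}$. The curve is called a \emph{$\gamma$-model} if one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $x_2\equiv0$, $c=\alpha_2=\delta=0$ and $-\gamma<\alpha_1<0$.
\item $0<\alpha_1<\alpha_2$ and $\dfrac{\alpha_1}{\alpha_2}<\delta<\dfrac{\alpha_1+\gamma}{\alpha_2+\gamma}$.
\end{enumerate}
\end{defn}

A $\gamma$-model is driven by a convex function for which $f(y)$ decays like $e^{-\gamma s}$. This alone says nothing about $f(x)$, since the average $x$ may lie in the solution set. The next lemma adds a small coordinate which transfers the slow decay to $f(x)$.

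\begin{lem}\label{lem-real}
Let $(x_1,x_2)$ be a $\gamma$-model and let $0<\kappa<\gamma<3+2\kappa$. Let $x_3=e^{-\kappa s}p(s)$, where $p$ is real, smooth and periodic. Let $\psi(v)=v^2$ or $\psi(v)=\min\{v,0\}^2$, and suppose that $\psi(y_3)=o(e^{-\gamma s})$. Then there is an admissible $f:\R^4\to\R$ such that, for large $s$, the curve $x=(x_1,x_2,x_3)$ is a trajectory and
\begin{gather*}
f(x(s))-f_*\geq\tfrac18\psi(x_3(s)).
\end{gather*}
\end{lem}
\begin{proof}
The proof is in Section \ref{app-real}.
\end{proof}

Taking $p\equiv1$, $\psi(v)=v^2$ and $\kappa\downarrow\frac\gamma2$, we obtain the following.

\begin{cor}\label{cor-model}
If a $\gamma$-model exists, then $\Gamma\leq\gamma$.
\end{cor}

We now turn roots of $P+\lambda Q$ into models. In the third case of the proof, the curve spirals to infinity along a circular cone.

\begin{prop}\label{prop-root}
Suppose that $Q>0$ on $[0,\infty)$. Let $\lambda>0$ and let $z$ be a root of $P+\lambda Q$ with $Q(z)\ne0$. Suppose that $\sigma:=\re z<\frac32$ and $P(\sigma)\neq0$. Then there are $\gamma$-models with $\gamma$ arbitrarily close to $3-2\sigma$.
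\end{prop}
\begin{proof}
Note that $\sigma\neq0$, because $P(0)=0$.

{\it Case 1: $\sigma<0$.} Let $x_1=e^{zs}/Q(z)$ and $x_2=0$. Then $y_1=e^{zs}$ and $g_1=\lambda e^{-3s}y_1$. This is a model of type (a), with $\alpha_1=\sigma$ and $\gamma=3-2\sigma$.

{\it Case 2: $\sigma>0$ and $P(\sigma)<0$.} Keep $x_1$, $\alpha_1$ and $\gamma$ as in Case 1. The polynomial $P$ has a real root $\alpha_2>\sigma$. Choose $\delta$ as in (b), and a real polynomial $R$ such that
\begin{gather*}
x_2:=\frac{e^{\alpha_2s}}{Q(\alpha_2)}+R(s)e^{(2\sigma-\alpha_2)s}\qquad\text{solves}\qquad P(D)x_2=\delta\lambda e^{(2\sigma-\alpha_2)s}.
\end{gather*}
Then $y_2\simeq e^{\alpha_2s}$ and $g_2=-\delta\lambda e^{-(\gamma+\alpha_2)s}$. This is a model of type (b) with $c=0$.

{\it Case 3: $\sigma>0$ and $P(\sigma)>0$.} Here $z$ is not real, so no other root of the real cubic $P+\lambda Q$ has the same imaginary part. Let $0<\eta<\sigma$ and $l,h\in\R$ be parameters, and write $\theta=e^{-\eta s}$. Define
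\begin{gather*}
x_1:=e^{zs}\sum_{n\geq0}a_n\theta^n,\qquad a_0:=\frac1{Q(z)},\qquad a_n:=-\frac{\lambda l\,Q(z-(n-1)\eta)}{(P+\lambda Q)(z-n\eta)}\,a_{n-1}.
\end{gather*}
The series is entire in $\theta$, because $\deg Q<3$. The recursion says that $g_1=\lambda(1+l\theta)e^{-3s}y_1$. With $H:=P/Q$ and $c:=\sqrt{H(\sigma)/\lambda}$, define
\begin{gather*}
x_2:=\frac{e^{\sigma s}}c\Big(\frac1{Q(\sigma)}+\frac{h\theta}{Q(\sigma-\eta)}\Big),\qquad
T:=\re\frac{-\lambda Q(z-\eta)}{(P+\lambda Q)(z-\eta)},\qquad\chi:=\frac{H(\sigma-\eta)}{H(\sigma)}.
\end{gather*}
A direct computation gives
\begin{align*}
|y_1|&=e^{\sigma s}\big(1+lT\theta+\calo(\theta^2)\big),& cy_2&=e^{\sigma s}(1+h\theta),\\
|g_1|&=\lambda e^{(\sigma-3)s}\big(1+l(1+T)\theta+\calo(\theta^2)\big),& g_2&=-c\lambda e^{(\sigma-3)s}(1+h\chi\theta),
\end{align*}
where the remainders are real-analytic near $\theta=0$. Put $\alpha_1=\sigma-\eta$, $\alpha_2=\sigma$, $\gamma=3-2\sigma+\eta$, and choose $\delta$ as in (b). We obtain a $\gamma$-model, with $(c_1,d_1,c_2,d_2)=(1,\lambda,\frac1c,-c\lambda\delta)$, as soon as
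\begin{gather*}
lT-h=1,\qquad l(1+T)-h\chi=-\delta.
\end{gather*}
The determinant of this linear system for $(l,h)$ is $1+T-T\chi$, a rational function of the real variable $\eta$. As $\eta\to\infty$ it tends to $1+\lambda/H(\sigma)>0$. Hence it has only finitely many zeros, and the system is solvable for all small $\eta>0$.
\end{proof}

The last entry in \eqref{gstar} comes from oscillations of growing frequency.

\begin{prop}\label{prop-high}
If $\xi_2=0<\xi_1$, then $\Gamma\leq\max\{0,1+\frac{2r}3\}$.
\end{prop}
\begin{proof}
For $\beta>0$, consider the linear equation $P(D)x_1+k\beta^2e^{2\beta s}Q(D)x_1=0$. In the variable $\tau=e^{\beta s}$ it reads
\begin{gather*}
\partial_\tau^3x_1+\frac{3+a/\beta}\tau\,\partial_\tau^2x_1+\Big(1+\frac{1+a/\beta+b/\beta^2}{\tau^2}\Big)\partial_\tau x_1+\frac k{\beta\tau}\,x_1=0.
\end{gather*}
The coefficients are analytic at infinity, and the limiting characteristic roots $0,\pm i$ are distinct. By \cite[Theorem 12.3]{Was}, there is a solution with a termwise differentiable asymptotic expansion $x_1\sim e^{i\tau}\tau^\varkappa(1+b_1\tau^{-1}+\cdots)$ as $\tau\to+\infty$. The terms of order $\tau^{\varkappa-1}$ give $-2\varkappa=3+r/\beta$. Since $y_1=x_1+\frac\beta k\tau\partial_\tau x_1$, we get
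\begin{gather*}
|y_1|\simeq\frac\beta ke^{-(r+\beta)s/2},\qquad g_1=k\beta^2e^{(2\beta-3)s}y_1.
\end{gather*}

Let $r>-\frac32$. For $\max\{0,-r\}<\beta<2+\frac r3$, the curve $(x_1,0)$ is a model of type (a) with $\alpha_1=-\frac{r+\beta}2$ and $\gamma=3+r-\beta$. Letting $\beta\uparrow2+\frac r3$ in Corollary \ref{cor-model} gives the claim.

Let $r\leq-\frac32$ and take $\beta=\frac32$. Then $g_1=\lambda y_1$ with $\lambda=\frac{9k}4$. After multiplying $x_1$ by a constant, we have $\frac\lambda2|y_1|^2\geq5$ for large $s$. Let $h$ equal $0$ on $(-\infty,-1]$, $\frac14(\tau+1)^2$ on $[-1,1]$ and $\tau$ on $[1,\infty)$. The function $(A,B)\mapsto B+h(A-B)$ is convex and nondecreasing in each variable. Hence
\begin{gather*}
f(v_1,v_2):=v_2^2+h\big(\tfrac\lambda2|v_1|^2-v_2^2\big)
\end{gather*}
is admissible, with $f_*=\frac14$. The curve $(x_1,2)$ is a trajectory along which $f\geq4$. So $\Gamma=0$.
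\end{proof}

\subsection{The main theorem}
\begin{thm}\label{thm-main}
Let $\nu_1,\nu_2\in\R$, $\xi_1,\xi_2\geq0$ and $4\leq d<\infty$. Then
\begin{gather*}
\Gamma(\R^d)=\begin{cases}
\max\big\{0,\ \min\{k,\gamma_*\}\big\}&\text{if Assumption \ref{asu} holds},\\
0&\text{otherwise},
\end{cases}
\end{gather*}
where $\gamma_*$ is given by \eqref{gstar}.
\end{thm}
\begin{proof}
Theorem \ref{thm-up} gives the inequality ``$\geq$''. Since $\Gamma(\R^d)\leq\Gamma$, it suffices to bound $\Gamma$ from above.

{\it Step 1: if $Q\equiv1$, then $\Gamma=0$.} For large $\lambda$, the polynomial $P+\lambda$ has a root $z$ with $\sigma=\re z>3$. Put $q=2-\frac3\sigma>1$. Then $x=e^{zs}$ is a trajectory for $f(v)=\frac\lambda q|v|^q$ on $\CC$, and $f(x)\to\infty$.

{\it Step 2: if $Q$ has a real root $-k_0$, then $\Gamma\leq\max\{0,k_0\}$.} We have $k_0\neq0$, and $k_0>-1$ because $Q\geq1$ on $[1,\infty)$. If $P(-k_0)=0$, then $x=e^{-k_0s}$ is a trajectory for $f(v)=|v|^q$ with any $q>1$, and the claim follows. Otherwise take $n$ large and
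\begin{gather*}
x:=-\operatorname{sign}(P(-k_0))\,e^{-k_0s}+\frac{e^{-ns}}{Q(-n)}.
\end{gather*}
Then $y=e^{-ns}$ and $g=h(y)$, where
\begin{gather*}
h(v):=|P(-k_0)|\,v^{(3+k_0)/n}-\frac{P(-n)}{Q(-n)}\,v^{(3+n)/n}.
\end{gather*}
The function $h$ vanishes at $0$ and increases on some interval $[0,v_0]$. Let $f$ be the even function with $f(0)=0$ and $f'(v)=h(\min\{v,v_0\})$ for $v\geq0$. It is admissible, and $x$ is a trajectory for large $s$. If $k_0<0$, then $f(x)\to\infty$. If $k_0>0$, then $f(x)$ is of exact order $e^{-k_0(1+(3+k_0)/n)s}$, and we let $n\to\infty$.

{\it Step 3: models with $\gamma$ close to $3$.} Suppose that $Q>0$ on $[0,\infty)$, and that either $\xi_2>0$, or $\xi_2=0<\xi_1$ and $r\neq0$. The polynomial $\im[P(i\omega)\overline{Q(i\omega)}]$ has leading term $\xi_2\omega^5$ or $r\xi_1\omega^3$, respectively. So it does not vanish for small $\omega\neq0$. As $\lambda\downarrow0$, the cubic $P+\lambda Q$ has a root $z_\lambda\to0$, with $z_\lambda\neq0$. By the previous observation, $\re z_\lambda\neq0$ for small $\lambda$. Hence $P(\re z_\lambda)\neq0$ and $Q(z_\lambda)\neq0$ for small $\lambda$. Proposition \ref{prop-root} then provides $\gamma$-models with $\gamma$ arbitrarily close to $3$.

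{\it Step 4: if $Q$ has nonreal roots, then $\Gamma=0$.} Take a small $\kappa>0$ such that $Q(\cdot-\kappa)$ has no imaginary root. The operator $Q(D-\kappa)$ has an integrable fundamental solution $\mathcal G$. It is a damped sine supported on a half-line, so it takes negative values. For large $L$, the continuous periodic function $\sum_{j\in\mathbb Z}\mathcal G(\cdot+jL)$ takes negative values too. Convolving it with a narrow nonnegative mollifier, we get a smooth periodic $p$ with
\begin{gather*}
\min p<0,\qquad Q(D-\kappa)p\geq0.
\end{gather*}
Thus $x_3=e^{-\kappa s}p$ satisfies $y_3\geq0$. Step 3 gives a $\gamma$-model with $\kappa<\gamma<3+2\kappa$. Lemma \ref{lem-real}, with $\psi(v)=\min\{v,0\}^2$, shows that $\Gamma\leq2\kappa$. Now let $\kappa\downarrow0$.

Steps 1, 2 and 4 cover all cases in which Assumption \ref{asu} fails.

{\it Step 5: the case of Assumption \ref{asu}.} In view of Step 2 and Proposition \ref{prop-high}, it remains to prove
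\begin{gather}\label{last}
\Gamma\leq3-2\bar\sigma,\qquad\text{where }\bar\sigma:=\min\{\sigma_*,\tfrac32\}.
\end{gather}
If $\xi_2=0$ and $-\frac r2\geq\bar\sigma$, then $1+\frac{2r}3\leq1-\frac43\bar\sigma\leq3-2\bar\sigma$, so Proposition \ref{prop-high} gives \eqref{last}. We exclude this case from now on.

If $\bar\sigma=0$, then Step 3 applies, and Corollary \ref{cor-model} gives \eqref{last}. If $\bar\sigma>0$, then $\lim_{\lambda\to\infty}\Sigma(\lambda)<\bar\sigma$ by Remark \ref{rem-inf}. By continuity, every $\sigma<\bar\sigma$ close enough to $\bar\sigma$ equals $\Sigma(\lambda)$ for some $\lambda>0$, and satisfies $\sigma>0$ and $P(\sigma)\neq0$. The corresponding root has positive real part, so it is not a root of $Q$. Proposition \ref{prop-root} and Corollary \ref{cor-model} give $\Gamma\leq3-2\sigma$, and \eqref{last} follows.
\end{proof}

\subsection{Parameter choices}
\begin{cor}\label{cor-three}
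Let $4\leq d<\infty$. Then $\Gamma(\R^d)\leq3$, with equality exactly in the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\xi_2=0$, $\ 0<\xi_1\leq\frac13$, $\ \nu_2\geq6+\frac1{\xi_1}$ and $\nu_1\geq\nu_2-2$.
\item $0<\xi_2\leq\frac19$, $\ \xi_2+2\sqrt{\xi_2}\leq\xi_1\leq4\xi_2+\frac13$, $\ \nu_2\geq3$, $\ \nu_1\geq\nu_2-2$ and
\begin{gather}\label{sqrt}
\sqrt{(\nu_2-3)(\xi_1-\xi_2)}+\sqrt{(\nu_1-\nu_2+2)\,\xi_2}\ \geq\ 1.
\end{gather}
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem \ref{thm-main}, equality means that Assumption \ref{asu} holds with $k\geq3$, that $\sigma_*=0$, and that $r\geq3$ if $\xi_2=0$. The first requirement gives the stated conditions on $\xi_1,\xi_2$. Indeed, for $\xi_2>0$ two negative roots of $Q$ are both at most $-3$ if and only if $Q(-3)\geq0$ and their product $1/\xi_2$ is at least $9$.

For $\lambda>0$, the cubic $z^3+Az^2+Bz+\lambda$ has no root with positive real part if and only if $A,B\geq0$ and $AB\geq\lambda$. Hence $\sigma_*=0$ if and only if $a,b\geq0$ and
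\begin{gather*}
\inf_{\lambda>0}\frac{(a+\lambda\xi_2)(b+\lambda(\xi_1-\xi_2))}\lambda\geq1.
\end{gather*}
The infimum is the square of the left-hand side of \eqref{sqrt}. For $\xi_2=0$ this inequality reads $r\geq0$, which is weaker than $r\geq3$.
\end{proof}

\begin{rem}
The conditions on $\xi_1,\xi_2$ in \cite{HV}, and the condition $\nu_2\geq6+\frac1{\xi_1}$, are therefore necessary up to the boundary cases. The equalities in \eqref{red1} and \eqref{red2} are not. Under \eqref{red2}, the entry $1+\frac{2r}3$ is the subcritical exponent $\frac{2\alpha}3$ of \cite{AAD,ACR0}, measured in the time $t^{3/2}$. For (TOGES) we have $k=1$, so the power in the estimate $f(x(t))-f_*=\calo(\frac1t)$ of \cite{ACR1} cannot be improved for admissible functions.
\end{rem}

\begin{exa}
Let $\xi_1=\frac14$, $\xi_2=0$ and $\nu_2=11$, so that $k=r=4$. The results of \cite{ACR2,HV} cover only $\nu_1=25$. Corollary \ref{cor-three} gives $\Gamma=3$ for all $\nu_1\geq9$.

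For $\nu_1<9$ the roots of $P$ are $-8-\sigma_0$, $0$ and $\sigma_0:=\sqrt{25-\nu_1}-4>0$. For $\lambda>0$, the cubic $P+\lambda Q$ has a root in $(-8-\sigma_0,-4)$ and no root in $[\sigma_0,\infty)$, and its roots add up to $-8$. Hence $\sigma_*=\sigma_0$ and
\begin{gather*}
\Gamma=\max\big\{0,\ 11-2\sqrt{25-\nu_1}\big\}.
\end{gather*}
For instance, $\nu_1=0$ gives $\Gamma=1$. By contrast, Theorem \ref{thm-coer} gives the rate $\calo(\frac1{t^3})$ for coercive functions whenever $\nu_1>-\frac{21}4$.
\end{exa}

\section{Infinite-dimensional spaces}\label{sec-inf}
The rates under \eqref{red1} and \eqref{red2} recalled in the Introduction hold in every Hilbert space. For general parameters the dimension matters.

\begin{thm}\label{thm-inf}
Let $\dim\calh=\infty$.
\begin{enumerate}[label=(\roman*)]
\item If the parameters satisfy (i) or (ii) of Corollary \ref{cor-three}, then $\Gamma(\calh)\geq1$.
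\item Let $1<\gamma<3$. For all large $k$, the parameters
\begin{gather*}
\xi_1=\tfrac1k,\qquad\xi_2=0,\qquad\nu_1=2k+1,\qquad\nu_2=2k+3
\end{gather*}
satisfy Corollary \ref{cor-three}(i). Nevertheless, there are an admissible $f:\calh\to\R$ with Lipschitz continuous gradient, a trajectory $x$ and $c>0$ such that $f(x(t))-f_*\geq ct^{-\gamma}$ for all $t\geq1$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Here $\sigma_*=0$ and $k\geq3$. Apply Proposition \ref{prop-rough} with $\sigma\downarrow1$, and then Lemma \ref{lem-avg}.

(ii) It suffices to take $\calh=L^2(\R)$. We have $P(z)=z^2(z+2k)$ and $Q(z)=1+z/k$. Write $k=\Omega^3$, $A=2\Omega^5$ and $\sigma=\frac{3-\gamma}2$, and note that $0<\sigma<\gamma$. Let $\varphi(v)=(2/\pi)^{1/4}e^{-v^2}$ and
\begin{gather*}
x(s):=e^{\sigma s}\varphi(\cdot-\Omega s),\qquad s\geq0.
\end{gather*}
Define $y$ and $g$ as in Section \ref{sec-low}. With $\theta=\Omega(s'-s)$ we have $\inner{x(s)}{x(s')}=e^{\sigma(s+s')}e^{-\theta^2/2}$. Differentiating in $s$ and $s'$, we find
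\begin{gather*}
\inner{g(s)}{y(s')}=Ae^{-\gamma s}\Lambda(\theta),\qquad\Lambda(\theta):=e^{\sigma\theta/\Omega}\,R(\partial_\theta)e^{-\theta^2/2},\\
R(w):=-\frac1AP(\sigma-\Omega w)\,Q(\sigma+\Omega w)=-w^2+\frac{2\sigma}\Omega w+\calo(\Omega^{-2}),
\end{gather*}
where the remainder refers to the coefficients of $R$. As $\Omega\to\infty$, the function $\Lambda$ converges to $\Lambda_\infty(\theta)=(1-\theta^2)e^{-\theta^2/2}$ uniformly on $\R$, together with two derivatives. Moreover $\Lambda'(0)=-\sigma/\Omega+\calo(\Omega^{-2})$, so
\begin{gather*}
\rho:=-\frac{\Omega\Lambda'(0)}\gamma\longrightarrow\frac\sigma\gamma\in(0,1).
\end{gather*}

Put $F(s):=A\rho e^{-\gamma s}$. Then
\begin{gather}\label{breg}
F(s')-F(s)-\inner{g(s)}{y(s')-y(s)}=Ae^{-\gamma s}B(\theta),
\end{gather}
where $B(\theta):=\rho(e^{-\gamma\theta/\Omega}-1)+\Lambda(0)-\Lambda(\theta)$ satisfies $B(0)=B'(0)=0$. We bound $B$ from below for large $\Omega$.
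\begin{itemize}
\item Since $\Lambda_\infty''(0)=-3$, we have $B''\geq1$ on a fixed interval $|\theta|\leq\theta_0$.
\item For $\theta_0\leq|\theta|\leq1$, the function $B$ converges uniformly to $1-\Lambda_\infty>0$.
\item For $|\theta|\geq1$ we have $\Lambda_\infty\leq0$, so $B(\theta)\geq\rho e^{-\gamma\theta/\Omega}+\frac12(1-\frac\sigma\gamma)$.
\end{itemize}
Thus, for fixed large $\Omega$, the expression \eqref{breg} is at least a positive multiple of
\begin{gather}\label{weight}
\min\{1,|s-s'|^2\}\,e^{-\gamma\min\{s,s'\}}.
\end{gather}
Both $\|g(s)\|^2$ and $\|Dg(s)\|^2$ are constant multiples of $e^{-(\gamma+3)s}$. Hence $\|g(s)-g(s')\|^2$ is at most a multiple of \eqref{weight}. In addition, $F(s)$ and $\inner{g(s)}{y(s)}-F(s)$ are positive multiples of $e^{-\gamma s}$.

Lemma \ref{lem-int} therefore applies to the triples $(y(s),g(s),F(s))$, $s\geq0$, together with $(0,0,0)$. It gives an admissible $f$ with Lipschitz continuous gradient and $f_*=0$, for which $x$ is a trajectory.

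Finally, $\|g\|\leq CAe^{(\sigma-3)s}$ and $\|x-y\|=\|Dx\|/k\leq C\Omega^{-2}e^{\sigma s}$, with $C$ independent of $\Omega$. For large $\Omega$, convexity gives $f(x)\geq F+\inner g{x-y}\geq F/2$.
\end{proof}

\section{Conclusion}
We have determined the worst-case exponent of \eqref{ode} in $\R^d$, $d\geq4$, for all values of the parameters. Three mechanisms limit the rate: the lag of $x$ behind $\phi_x$, an escape along the recession cone of the solution set at speed $t^{\sigma_*}$, and, when $\xi_2=0$, oscillations of growing frequency.

Some questions are left open. The exponent is a supremum, and we have not decided in general when it is attained. The functions constructed in Section \ref{sec-low} are only of class $C^1$, and the exponent may be larger for functions with Lipschitz continuous gradient, or in dimension $d\leq3$. In infinite dimension we have not found the exponent for every choice of parameters.

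\section{Appendix}
\subsection{Proof of Lemma \ref{lem-kyp}}\label{app-kyp}
\begin{proof}
We follow the spectral factorization argument of Brockett and Willems \cite{BW}. Let $z=\sigma+i\omega$, so that $z+\mu=m+i\omega$. By \eqref{popov}, for small $\ve$ the expression
\begin{gather*}
\re\big[(z+\mu)Q(z)\overline{P(z)}\big]-\ve(1+|z|^2+|z|^4)
\end{gather*}
is a nonnegative even polynomial in $\omega$ of degree at most $6$. Hence it equals $|N(z)|^2$ for a real polynomial $N$ of degree at most $3$. The assertions for $\xi_2=0$ follow from \eqref{popov} and from \eqref{leading} with $m$ in place of $m_0$.

The symmetric polynomial
\begin{gather*}
\tfrac12\big[P(z)(w+\mu)Q(w)+P(w)(z+\mu)Q(z)\big]-N(z)N(w)-\ve(1+zw+z^2w^2)
\end{gather*}
has degree at most $3$ in each variable. It vanishes at the points $(\sigma+i\omega,\sigma-i\omega)$, and hence whenever $z+w=2\sigma$. So it equals $(z+w-2\sigma)\sum_{i,j=0}^2S_{ij}z^iw^j$ for a real symmetric matrix $(S_{ij})$. Replacing each monomial $z^iw^j$ by $\inner{D^ix}{D^jx}$, we obtain \eqref{kyp} with $S(X):=\sum S_{ij}\inner{D^ix}{D^jx}$.

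It remains to show that $(S_{ij})$ is positive definite. Let $x$ be the scalar solution of $P(D)x=0$ with a given $X(0)\in\R^3\setminus\{0\}$. The roots of $P$ have real part less than $\sigma$, so $e^{-2\sigma s}S(X)\to0$. Integrating \eqref{kyp}, we get $S(X(0))\geq\ve\int_0^\infty e^{-2\sigma s}\|X\|^2\,ds>0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-real}}\label{app-real}
\begin{proof}
We build a nonsmooth convex function along a slightly shifted curve. Smoothing it then undoes the shift.

{\it Step 1: the shifted curve.} The functions $|g_1|,g_2,g_3$ and their derivatives decay exponentially. Fix an even integer $n\geq2$ so large that their $(n-1)$-th powers, and the derivatives of these powers, are $o(e^{-\gamma s})$. Put
\begin{gather*}
\hat y_j:=y_j-|g_j|^{n-2}g_j,\qquad j=1,2,3.
\end{gather*}
For large $s$ we have $|y_1|\geq\frac{c_1}2e^{\alpha_1s}$ with $\alpha_1>-\gamma$. Hence $\hat y_1$ is a positive multiple of $g_1$, and $|\hat y_1|=|y_1|-|g_1|^{n-1}$. From now on $Y_1,Y_2$ are formed with $\hat y$ in place of $y$. Their asymptotics are unchanged. We also set $Y_3:=\hat y_3$ and $G_3:=g_3$. Since $\kappa<\gamma<3+2\kappa$ and $\sqrt\psi$ is $1$-Lipschitz,
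\begin{gather}\label{third}
|Y_3|+|DY_3|=\calo(e^{-\kappa s}),\qquad|G_3|+|DG_3|=o(e^{-(\gamma-\kappa)s}),\qquad\psi(Y_3)=o(e^{-\gamma s}).
\end{gather}

Put $\rho:=(\delta\alpha_2-\alpha_1)/\gamma$ and $A:=c_1d_1$. In both cases of Definition \ref{def-model} we have $\rho>0$, $\delta\geq0$ and $\rho+\delta<1$. Define
\begin{gather*}
F(s):=-\int_s^\infty\sum_{j=1}^3G_j\,DY_j\,ds'=(A\rho+o(1))e^{-\gamma s}.
\end{gather*}
Since $\sum_jG_jY_j=(A(1-\delta)+o(1))e^{-\gamma s}$, for large $s$ we have
\begin{gather}\label{origin}
\psi(Y_3)\leq F\leq\sum_jG_jY_j.
\end{gather}

{\it Step 2: the convexity inequalities.} We claim that there is $s_1$ such that
\begin{gather}\label{B}
B(s,\tau):=F(s+\tau)-F(s)-\sum_jG_j(s)\big(Y_j(s+\tau)-Y_j(s)\big)\geq0
\end{gather}
whenever $s,s+\tau\geq s_1$. Consider
\begin{gather*}
M(\tau):=\rho e^{-\gamma\tau}+(1-\rho-\delta)+\delta e^{\alpha_2\tau},\qquad M(0)=1,\quad M'(0)=\alpha_1.
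\end{gather*}
The function $e^{-\alpha_1\tau}M(\tau)$ has a positive second derivative and attains its minimum $1$ at $\tau=0$. In particular $M''(0)>\alpha_1^2$.

For small $|\tau|$ we use the identity
\begin{gather*}
B(s,\tau)=\int_0^\tau\!\!\int_0^{\tau'}\sum_jDG_j(s+\tau'')\,DY_j(s+\tau')\,d\tau''\,d\tau'.
\end{gather*}
As $s\to\infty$, the integrand multiplied by $e^{\gamma s}/A$ converges, locally uniformly in $(\tau',\tau'')$, to a continuous function. By \eqref{third}, the term $j=3$ does not contribute. The value of the limit at the origin is
\begin{gather*}
-\alpha_1(\gamma+\alpha_1)+\delta\alpha_2(\gamma+\alpha_2)=M''(0)-\alpha_1^2>0.
\end{gather*}
So there is $\tau_0>0$ such that \eqref{B} holds for $|\tau|\leq\tau_0$ and large $s$.

Each of the functions $1$, $e^{-\gamma\tau}$, $e^{\alpha_1\tau}$, $e^{\alpha_2\tau}$ and $e^{-\kappa\tau}$ is at most $CM(\tau)$ on $\R$. Therefore
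\begin{gather*}
\frac{e^{\gamma s}}AB(s,\tau)=M(\tau)-e^{\alpha_1\tau}+o(1)M(\tau)
\end{gather*}
uniformly as $\min\{s,s+\tau\}\to\infty$. For $|\tau|\geq\tau_0$, the quotient $e^{\alpha_1\tau}/M(\tau)$ is bounded by a constant smaller than $1$. This proves \eqref{B}. We enlarge $s_1$ so that the conclusions of Step 1 also hold for $s\geq s_1$.

{\it Step 3: the function.} For $v\in\CC\times\R\times\R$, let
\begin{gather*}
L_s(v):=F(s)+|g_1(s)|\big(|v_1|-|\hat y_1(s)|\big)+\sum_{j=2}^3g_j(s)\big(v_j-\hat y_j(s)\big),\\
f_0(v):=\max\Big\{\psi(v_3),\ \sup_{s\geq s_1}L_s(v)\Big\}.
\end{gather*}
The functions $L_s$ are convex and uniformly Lipschitz, and $L_s(0)\leq0$ by \eqref{origin}. Hence $f_0$ is finite and convex, with $f_0\geq0=f_0(0)$. Inequality \eqref{B} says that $L_s(\hat y(s'))\leq F(s')$ for $s,s'\geq s_1$. Together with \eqref{origin}, this gives $f_0(\hat y(s))=F(s)=L_s(\hat y(s))$. Since $g(s)$ is the gradient of $L_s$ at $\hat y(s)$, we conclude that $g(s)\in\partial f_0(\hat y(s))$.

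Let $q:=\frac n{n-1}\in(1,2]$, let $\Theta(w):=\frac1q\sum_j|w_j|^q$, and define
\begin{gather*}
f(v):=\min_w\big\{f_0(v-w)+\Theta(w)\big\}.
\end{gather*}
Then $f$ is convex and $f\geq0=f(0)$. At every point, $f$ is touched from above by a translate of the differentiable function $\Theta$ plus a constant. So $f$ is differentiable and, being convex on $\R^4$, of class $C^1$. By the definition of $\hat y$ we have $\nabla\Theta(y(s)-\hat y(s))=g(s)\in\partial f_0(\hat y(s))$. Hence $\nabla f(y(s))=g(s)$, and $x$ is a trajectory for $s\geq s_1$.

Finally, let $|v_3|\leq1$ and put $\omega:=\sqrt{\psi(v_3)}\leq1$. If $|w_3|\geq\frac\omega2$, then $\Theta(w)\geq\frac{\omega^2}8$. Otherwise $f_0(v-w)\geq\psi(v_3-w_3)\geq\frac{\omega^2}4$. Thus $f(v)\geq\frac18\psi(v_3)$. Since $x_3(s)\to0$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAD} V. Apidopoulos, J.-F. Aujol and C. Dossal, The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\leq3$, SIAM J. Optim. 28 (2018).
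\bibitem{ABN} H. Attouch, R. I. Bo\c t and D.-K. Nguyen, Fast convex optimization via time scale and averaging of the steepest descent, arXiv:2208.08260.
\bibitem{ACR0} H. Attouch, Z. Chbani and H. Riahi, Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\leq3$, ESAIM Control Optim. Calc. Var. 25 (2019).
\bibitem{ACR1} H. Attouch, Z. Chbani and H. Riahi, Fast convex optimization via a third-order in time evolution equation, Optimization 71 (2022).
\bibitem{ACR2} H. Attouch, Z. Chbani and H. Riahi, Fast convex optimization via a third-order in time evolution equation: TOGES-V an improved version of TOGES, arXiv:2007.03062.
\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018).
\bibitem{Bar} N. E. Barabanov, On the Kalman problem, Siberian Math. J. 29 (1988).
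\bibitem{BW} R. W. Brockett and J. L. Willems, Frequency domain stability criteria, Part I, IEEE Trans. Automat. Control 10 (1965).
\bibitem{FRMP} M. Fazlyab, A. Ribeiro, M. Morari and V. M. Preciado, Analysis of optimization algorithms via integral quadratic constraints: nonstrongly convex problems, arXiv:1705.03615.
\bibitem{Gan} O. Gannot, Frequency criteria for exponential stability, arXiv:1910.10855.
\bibitem{HV} P. V. Hai and P. T. Vuong, A third-order dynamical system for solving generalized monotone equations, arXiv:2406.00705.
\bibitem{Kal} R. E. Kalman, Lyapunov functions for the problem of Lur'e in automatic control, Proc. Nat. Acad. Sci. USA 49 (1963).
\bibitem{Mor} P. Morteza, Nonconvergent Nesterov trajectories for smooth convex objectives, arXiv:2612.36924.
\bibitem{PT} D. Pasechnyuk-Vilensky and M. Tak\'a\v c, Two answers on heavy-ball dynamics, arXiv:2610.09912.
\bibitem{PS} S. Pokutta and B. Stellato, The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization, arXiv:2610.15125.
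\bibitem{Pop} V. M. Popov, Absolute stability of nonlinear systems of automatic control, Automat. Remote Control 22 (1961).
\bibitem{Roc} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{SBC} W. Su, S. Boyd and E. J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).
\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017).
\bibitem{Was} W. Wasow, Asymptotic Expansions for Ordinary Differential Equations, Interscience, 1965.
\end{thebibliography}
\end{document}
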